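\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,geometry,url,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{On a Stackelberg Subset Sum Game with Uncertain Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\np{$\mathcal{NP}$}
\def\LL{$\mathcal L$}
\def\FF{$\mathcal F$}
\def\tw{\tilde w}
\def\eps{\varepsilon}
\def\col{\mathrm{col}}
\def\row{\mathrm{row}}
\def\odd{\mathrm{odd}}

\begin{document}

\begin{abstract}
In the Objective-control version of the Stackelberg Subset Sum game of Pferschy, Nicosia and Pacifici, a leader \LL{} prices some of $n$ items with integer weights, and a follower \FF{} then fills a knapsack greedily. If \LL{} knows the capacity $c$, its problem can be solved in time $O(nc^2)$. We ask what happens if \LL{} only knows that the capacity takes one of $k$ values, at most $c$, with given probabilities, and maximizes its expected payoff. The whole order in which \FF{} examines the items then becomes relevant.

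We show that the problem remains solvable in pseudopolynomial time for every fixed $k$, namely in time $2^{O(k)}nc^{2k}$. We also show that the factor $2$ in the exponent is best possible for large $k$: Under the Strong Exponential Time Hypothesis, for every $\eps>0$ and every sufficiently large fixed $k$, there is no algorithm with running time $2^{o(n)}c^{(2-\eps)k}$. If $k$ is part of the input, the problem is strongly \np-hard.

Both hardness results hold even if \LL{} owns all items. As a consequence, we obtain the same three results for the problem of finding a packing order of maximum expected profit for a knapsack with $k$ possible capacities, when items that do not fit are skipped.
\end{abstract}

\maketitle

\section{Introduction}

In a {\em Stackelberg pricing game} one agent, the {\em leader} \LL, sets the prices of some items. A second agent, the {\em follower} \FF, then solves an optimization problem in which these prices are data, and \LL{} is paid for those of its items that \FF{} selects. Such games are bilevel programs, and they are typically harder than the follower's own problem. For instance, pricing against a follower who solves a knapsack problem exactly is $\Sigma_2^p$-complete, as shown by Gr\"une \textit{et al.}~\cite{ghrw25}. Briest \textit{et al.}~\cite{bghv12} proposed to consider instead followers who apply a publicly known heuristic.

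The Subset Sum Problem (SSP) asks to fill a knapsack of capacity $c$ as well as possible with a selection of $n$ weighted items. It is \np-hard, but Bellman's recursion solves it in time $O(nc)$, see~\cite{kpp04}. Pferschy, Nicosia and Pacifici~\cite{pnp18} introduced a pricing game for SSP in which \FF{} applies the {\sc Greedy} heuristic. In their {\em Objective-control} model, \LL{} changes the coefficients of its items in the follower's objective. They observed that prices only serve to place items before or after those of \FF, and derived an $O(nc^2)$ algorithm. They also ruled out a polynomial-time constant-ratio approximation unless $\mathcal P=\mathcal{NP}$. Knapsack versions of the game are studied in~\cite{pnp19,pnps21}.

The strategy of the leader in~\cite{pnp18} depends on the exact value of $c$: \LL{} gives away just enough items to leave a gap which \FF{} cannot fill with its own. In the application proposed there, \LL{} is a financial trader and $c$ is the budget of a client. However, a trader rarely knows this budget exactly, and it often has to publish one price list for several kinds of clients. In this paper we therefore let the capacity take one of $k$ values, and ask whether a pseudopolynomial algorithm still exists and how much each additional value costs.

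Our answer is that each value costs a factor of about $c^2$. We give a $2^{O(k)}nc^{2k}$ algorithm. Under the Strong Exponential Time Hypothesis (SETH), we prove that for large $k$ the constant $2$ cannot be replaced by a smaller one. The two factors $c$ in~\cite{pnp18} stand for the weights placed before and after the follower's items, so one might expect the exponent to drop to $k$ when \FF{} has no items. It does not, since our lower bound concerns exactly this case. The reason is that {\sc Greedy} continues after it has discarded an item. In this way one capacity can enforce two equations, one through the weight it packs and one through an item it must discard.

Pricing for several followers who optimize exactly was studied by Briest, Hoefer and Krysta~\cite{bhk12}, and a bilevel knapsack problem in which the leader influences a random capacity by \"Ozalt{\i}n \textit{et al.}~\cite{ops10}. Closer to our problem are the {\em universal policies} of Disser \textit{et al.}~\cite{dkms17}. These are fixed orders in which items are offered to a knapsack of unknown capacity, where items that do not fit are skipped. That paper determines the best worst-case guarantees over all capacities. Most other work on packing orders assumes that packing {\em stops} at the first item that does not fit, so that the packed sets are nested. Kawase \textit{et al.}~\cite{ksf18} review this case, which is strongly \np-hard for a general distribution of the capacity. When items are skipped, we are not aware of an earlier exact pseudopolynomial algorithm even for two capacities. Tight SETH lower bounds for several scheduling problems on $k$ machines were recently obtained by Bringmann, D\"urr and W\k{e}grzycki~\cite{bdw26}. Our lower bound starts from the one for SSP by Abboud \textit{et al.}~\cite{abhs22}.

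Section~\ref{sec:problem} defines the problem. Section~\ref{sec:dp} presents the algorithm, which is applied to universal policies in Section~\ref{sec:variant}. In Section~\ref{sec:hard} we prove strong \np-hardness for unbounded $k$, and in Section~\ref{sec:seth} the lower bound for fixed $k$. Section~\ref{sec:concl} collects some open questions.

\subsection{Problem Definition}\label{sec:problem}

The item set $N=\{1,\dots,n\}$ is partitioned into the leader's items $L$ and the follower's items $F$. Item $j$ has a positive integer weight $w_j$, and $w(S)$ denotes the total weight of a set $S$. We write $[k]=\{1,\dots,k\}$. There are $k$ {\em scenarios}. Scenario $i\in[k]$ has a positive integer capacity $c_i$ and a probability $\pi_i>0$, and $c=\max_i c_i$.

The leader chooses values $\tw_j\ge 0$, $j\in L$, without knowing the scenario. The {\em efficiency} of $j\in L$ is $\tw_j/w_j$, and that of $j\in F$ is $1$. {\sc Greedy} examines the items in non-increasing order of efficiency. It {\em packs} an item if its weight $w_j$ does not exceed the residual capacity, and otherwise {\em discards} it and continues. As in~\cite{pnp18}, ties are broken in favor of heavier items. We number the items so that $w_1\le\dots\le w_n$ and ties are broken in favor of the larger index.

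Let $A(\sigma,s)$ be the set packed when the items are examined in the order $\sigma$ and the capacity is $s$. If $\sigma(\tw)$ is the order induced by $\tw$, the {\em Leader's problem} is
\begin{equation}\label{eq:leader}
\sup_{\tw\ge 0}\ \sum_{i=1}^k \pi_i \sum_{j\in L\cap A(\sigma(\tw),c_i)} (w_j-\tw_j).
\end{equation}
For $k=1$ this is the Objective-control model of~\cite{pnp18}. For larger $k$ it also describes a leader with unlimited supply who offers the same prices to followers with $k$ different budgets.

As in~\cite{pnp18}, we may replace prices by orders. A {\em list} $\sigma=(U,T,R)$ is an order of $N$ divided into three consecutive, possibly empty parts, where $F\subseteq T$ and $T$ is sorted by decreasing index. Its {\em value} is
$$\sum_{i=1}^k \pi_i\, w\big(R\cap A(\sigma,c_i)\big).$$
Every $\tw$ defines a list whose parts are the items of efficiency greater than, equal to, and less than $1$. The payoff of $\tw$ is at most the value of this list. Conversely, given a list and $0<\eps<1$, we assign decreasing efficiencies from $(1,1+\eps)$ to $U$, efficiency $1$ to $T$, and decreasing efficiencies from $(0,\eps)$ to $R$. This induces the given order, and the payoff falls short of the value by at most $\eps c$. Hence \eqref{eq:leader} equals the maximum value of a list, and by solving \eqref{eq:leader} we mean finding such a list. The running times of our algorithms count arithmetic operations.

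\section{A pseudopolynomial algorithm}\label{sec:dp}

With a single capacity, \LL{} only has to choose two sets, to be packed before and after the items of \FF. It never needs to leave the weight of an item unaltered, i.e., one may assume $T=F$~\cite{pnp18}. The following example shows that this structure is already lost with two capacities.

\begin{example}
{\small
Let the items of \FF{} have weights $8,3,3$ and those of \LL{} weights $4,2$. Let $c_1=6$ and $c_2=10$ be equally likely. We denote items by their weights. The list with $T=(8,4,3,3)$ and $R=(2)$ leaves a residual capacity of $2$ after $T$ in both scenarios, so its value is $2$.

If we insist on $T=F$, then the residual capacities after $T$ are $(0,2)$ for $U=\emptyset$, $(2,0)$ for $U=(4)$, and $(1,0)$ for $U=(2)$, while $U=L$ leaves nothing to sell. The value is at most $1$ in all these cases.
}\end{example}

More importantly, an item may now be packed in some scenarios and discarded in others, depending on the order within $U$ and $R$. A recursion that builds the list from left to right would have to remember which items have been used. We will instead remove the items one at a time, starting with the heaviest. Disser \textit{et al.}~\cite{dkms17} likewise construct their policies by inserting items in order of weight, following a fixed rule. Our task is to find out how much must be known about the lighter items in order to optimize over {\em all} insertions.

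A {\em $t$-list} is a list on the items $1,\dots,t$. Its {\em breakpoints} are the weights of its prefixes, including $0$ and the total weight. For an integer $s\ge0$, let $b_\sigma(s)$ be the largest breakpoint of $\sigma$ not exceeding $s$. We write $q(\sigma)=w(U)$ and $\bar q(\sigma)=w(U)+w(T)$. The $t$-lists are exactly the lists obtained from a $(t-1)$-list $\sigma'$ by inserting item $t$ at a breakpoint $P$ of $\sigma'$ in one of three ways:
\begin{itemize}
\item into $U$, if $t\in L$ and $P\le q(\sigma')$;
\item into $T$, if $P=q(\sigma')$;
\item into $R$, if $t\in L$ and $P\ge \bar q(\sigma')$.
\end{itemize}

\begin{lemma}\label{lem:delete}
Let $\sigma$ arise from the $(t-1)$-list $\sigma'$ by inserting item $t$ at $P$, and let $s\ge 0$ be an integer.
\begin{enumerate}
\item[(i)] If $s\ge P+w_t$, then $A(\sigma,s)=A(\sigma',s-w_t)\cup\{t\}$ and $b_\sigma(s)=b_{\sigma'}(s-w_t)+w_t$.
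\item[(ii)] If $s<P+w_t$, then $A(\sigma,s)=A(\sigma',s)$ and $b_\sigma(s)=\min\{b_{\sigma'}(s),P\}\ge s-w_t+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i) both runs of {\sc Greedy} pack the whole prefix of weight $P$, and the run on $\sigma$ also packs $t$. Afterwards they see the same items with the same residual capacity.

In case (ii), if an item before $t$ is discarded, then the residual capacity is smaller than the weight of that item and hence smaller than $w_t$. Otherwise $t$ is reached with residual capacity $s-P<w_t$. So $t$ is discarded and does not affect the run.

The breakpoints of $\sigma$ are the breakpoints $x\le P$ of $\sigma'$, together with the numbers $x+w_t$ for the breakpoints $x\ge P$ of $\sigma'$. This gives both formulas for $b_\sigma(s)$. The inequality in (ii) holds because $\sigma$ has a breakpoint above $s$, and consecutive breakpoints differ by at most $w_t$.
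\end{proof}

Thus, removing the heaviest item amounts to reducing some of the capacities, provided that the remaining list has a breakpoint at a suitable place. Each removed item adds one such requirement. The key point is that all of them can be summarized by one lower bound on $b_\sigma$ per scenario.

\begin{theorem}\label{th:dp}
The Leader's problem \eqref{eq:leader} with $k$ scenarios can be solved in time $2^{O(k)}nc^{2k}$.
\end{theorem}
\begin{proof}
Items heavier than $c$ can be ignored, and the others can be sorted in time $O(n+c)$. An item of $U$ that is packed in no scenario can be moved to the end of $R$ without changing any packed set. So there is an optimal list with $q(\sigma)\le kc$.

\smallskip\noindent{\em States.}
A {\em state} is a tuple $\zeta=(s,\ell,q,G)$ with integers $0\le\ell_i\le s_i\le c$ for $i\in[k]$, an integer $0\le q\le kc$, and a set $G\subseteq[k]$. A $t$-list $\sigma$ is {\em compatible} with $\zeta$ if
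$$q(\sigma)=q,\qquad b_\sigma(s_i)\ge\ell_i\ \mbox{ for all } i\in[k],\qquad s_i\ge\bar q(\sigma)\ \mbox{ for all } i\in G.$$
Let $f_t(\zeta)$ be the maximum of $\sum_i\pi_i\,w(R\cap A(\sigma,s_i))$ over the compatible $t$-lists, or $-\infty$ if there is none. We have $f_0(\zeta)=0$ if $q=0$ and $\ell=0$, and $f_0(\zeta)=-\infty$ otherwise. The optimal value is the maximum of $f_n$ over the {\em initial} states, namely those with $s=(c_1,\dots,c_k)$, $\ell=0$ and $G=\emptyset$.

\smallskip\noindent{\em Moves.}
A {\em move} for item $t$ consists of a part $X\in\{\mathsf U,\mathsf T,\mathsf R\}$, where $X=\mathsf T$ if $t\in F$, and the set $S\subseteq[k]$ of scenarios which are to pack $t$. Given $\zeta$ and a move, put
$$\mu_i=\max\{\ell_i,\ s_i-w_t+1\}\ \mbox{ for } i\notin S,\qquad \mu=\max\big(\{0\}\cup\{\mu_i: i\notin S\}\big).$$
The move is {\em raising} if $\ell_i-w_t<\mu$ for some $i\in S$. Define $\zeta'=(s',\ell',q',G')$ by
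$$(s_i',\ell_i')=\begin{cases}
(s_i-w_t,\ \max\{\ell_i-w_t,\mu\}) & \mbox{if } i\in S,\\
(s_i,\ \mu_i) & \mbox{if } i\notin S \mbox{ and the move is raising},\\
(s_i,\ \ell_i) & \mbox{otherwise}.
\end{cases}$$
Let $q'=q-w_t$ if $X=\mathsf U$ and $q'=q$ otherwise. If $X=\mathsf R$, let $G'=G\cup S$ and $P_0=w_1+\dots+w_{t-1}$. Otherwise let $G'=G$ and $P_0=q'$. The move is {\em admissible} if
\begin{enumerate}
\item[(a)] $\zeta'$ is a state and $\mu\le P_0$;
\item[(b)] $G\subseteq S$ in case $X\ne\mathsf R$;
\item[(c)] $s'_i\ge q'$ for all $i\in S$ in case $X=\mathsf T$.
\end{enumerate}
Its {\em gain} is $w_t\sum_{i\in S}\pi_i$ if $X=\mathsf R$, and $0$ otherwise. We claim that
\begin{equation}\label{eq:rec}
f_t(\zeta)=\max\big\{f_{t-1}(\zeta')+\mbox{gain}\ :\ (X,S)\mbox{ admissible}\big\}.
\end{equation}

To prove ``$\le$'', let $\sigma$ be a $t$-list compatible with $\zeta$, obtained from $\sigma'$ by inserting $t$ into part $X$ at $P$. Let $S=\{i: s_i\ge P+w_t\}$. For $i\notin S$, Lemma~\ref{lem:delete}(ii) gives $\min\{b_{\sigma'}(s_i),P\}\ge\mu_i$. Hence $b_{\sigma'}(s'_i)\ge\ell'_i$ for these $i$, and $\mu\le P\le P_0$. For $i\in S$ we have $b_{\sigma'}(s'_i)\ge P\ge\mu$, and Lemma~\ref{lem:delete}(i) gives $b_{\sigma'}(s'_i)\ge\ell_i-w_t$. So again $b_{\sigma'}(s'_i)\ge\ell'_i$. Since also $q(\sigma')=q'$, condition (a) holds.

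If $X\neq\mathsf R$, every $i\in G$ satisfies $s_i\ge\bar q(\sigma)=\bar q(\sigma')+w_t\ge P+w_t$, so $i\in S$ and $s_i'\ge\bar q(\sigma')$. This gives (b), and (c) holds because $P=q'$ for $X=\mathsf T$. If $X=\mathsf R$, then $s_i'\ge P\ge\bar q(\sigma')$ for $i\in S$, and $s_i'=s_i\ge\bar q(\sigma)=\bar q(\sigma')$ for $i\in G\setminus S$. In all cases the move is admissible and $\sigma'$ is compatible with $\zeta'$. By Lemma~\ref{lem:delete}, the two objective values differ by the gain.

To prove ``$\ge$'', take an admissible move and a $(t-1)$-list $\sigma'$ compatible with $\zeta'$. Put
$$P=\min\big(\{P_0\}\cup\{b_{\sigma'}(s'_i): i\in S\}\big).$$
This is a breakpoint of $\sigma'$, and $P\ge\mu$ by (a) and the definition of $\ell'$. If $X=\mathsf U$, then $P\le q'$. If $X=\mathsf T$, then $P=q'$ by (c). If $X=\mathsf R$, then $P\ge\bar q(\sigma')$ because $S\subseteq G'$. So we may insert $t$ into part $X$ at $P$, and obtain a $t$-list $\sigma$ with $q(\sigma)=q$.

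For $i\in S$ we have $s_i\ge P+w_t$, and Lemma~\ref{lem:delete}(i) yields $b_\sigma(s_i)\ge\ell'_i+w_t\ge\ell_i$. For $i\notin S$ we have $s_i-w_t+1\le\mu\le P$, and Lemma~\ref{lem:delete}(ii) yields $b_\sigma(s_i)\ge\min\{\ell'_i,\mu\}\ge\ell_i$. Finally, let $i\in G$. If $X\ne\mathsf R$, then $s_i=s'_i+w_t\ge\bar q(\sigma')+w_t=\bar q(\sigma)$ by (b). If $X=\mathsf R$, then $s_i\ge s_i'\ge\bar q(\sigma')=\bar q(\sigma)$. Hence $\sigma$ is compatible with $\zeta$, and the objective values again differ by the gain. This proves \eqref{eq:rec}.

\smallskip\noindent{\em Running time.}
A state contains $2k+1$ numbers, but one of them is redundant. Put $\ell_0=0$. We claim that in every state reached from an initial state, two of the numbers $\ell_0,\ell_1,\dots,\ell_k$ are equal. This is true initially. After a raising move, some $i\in S$ has $\ell'_i=\mu$, and $\mu=\ell'_j$ for some $j\in\{0,\dots,k\}\setminus S$. If the move is not raising, then $\ell_i>\mu\ge\ell_j$ for all $i\in S$ and $j\in\{0,\dots,k\}\setminus S$. So two indices with equal entries lie both in $S$ or both outside $S$, and their entries remain equal.

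The states with this property fit into an array of size $\binom{k+1}{2}(c+1)^{2k-1}(kc+1)2^k$, and each has at most $3\cdot2^k$ moves. Evaluating \eqref{eq:rec} on these states for $t=1,\dots,n$ takes time $2^{O(k)}nc^{2k}$. An optimal list is recovered by the insertions in the proof of ``$\ge$''. Each of them takes place at the end of the current list or at a breakpoint $P\le kc$, so it requires scanning only $O(kc)$ items.
\end{proof}

\subsection{A variant: universal policies}\label{sec:variant}

Suppose that every item $j$ has a profit $v_j\ge0$, and that we look for an order $\sigma$ of the items maximizing the expected profit $\sum_i\pi_i\,v(A(\sigma,c_i))$. This is the problem of finding a best universal policy, in the sense of~\cite{dkms17}, for a given distribution of the capacity.

\begin{corollary}\label{cor:universal}
For a knapsack with $k$ possible capacities, a universal policy of maximum expected profit can be found in time $2^{O(k)}nc^{2k-1}$.
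\end{corollary}
\begin{proof}
Use recursion \eqref{eq:rec} with $F=\emptyset$, only moves with $X=\mathsf R$, and gain $v_t\sum_{i\in S}\pi_i$. Then $q=0$ throughout, which saves a factor $kc+1$.
\end{proof}

For comparison, suppose that packing stops at the first item that does not fit, and let $c_1\le\dots\le c_k$. Then one only has to choose sets $A_1\subseteq\dots\subseteq A_k$ with $w(A_i)\le c_i$, which Bellman's recursion does in time $2^{O(k)}nc^k$. By Theorem~\ref{th:seth} below, skipping asymptotically doubles the exponent under SETH.

\section{Unbounded number of scenarios}\label{sec:hard}

In this section and the next one we take $F=\emptyset$ and $\pi_i=1/k$. We call an order $\sigma$ {\em perfect} if $w(A(\sigma,c_i))=c_i$ for all $i$. The optimal value of \eqref{eq:leader} equals $\sum_i\pi_ic_i$ if and only if a perfect order exists. The same is true for the problem of Section~\ref{sec:variant} with $v_j=w_j$.

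Since residual capacities never increase, every order has the following property, which is also used in~\cite{dkms17}:
\begin{equation}\label{eq:order}
\mbox{if a scenario packs $a$ and discards $b$, and $w_b\le w_a$, then $a$ precedes $b$.}
\end{equation}
A {\em sentinel} of a scenario is an item packed in this scenario and in no other. Sentinels prevent two scenarios from making incomparable choices among items of similar weight.

\begin{lemma}\label{lem:chain}
Let $K$ be a set of items with weights in $[w_{\min},w_{\max}]$. Suppose that under the order $\sigma$ every scenario has a sentinel outside $K$ with weight in $[w_{\max}-w_{\min},\,w_{\min}]$. Then the sets $K\cap A(\sigma,c_i)$, $i\in[k]$, form a chain under inclusion.
\end{lemma}
\begin{proof}
Otherwise there are $a,b\in K$ and scenarios $i,i'$ such that $i$ packs $a$ but not $b$, and $i'$ packs $b$ but not $a$. By symmetry, let $a$ precede $b$. Let $u$ be the sentinel of $i'$. Scenario $i$ discards $u$, so $a$ precedes $u$ by \eqref{eq:order}. Hence $i'$ reaches $a$ with residual capacity at least $w_b+w_u\ge w_{\max}$ and packs it, a contradiction.
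\end{proof}

\begin{theorem}\label{th:strong}
If $k$ is part of the input, deciding whether a perfect order exists is strongly \np-complete. Hence Problem \eqref{eq:leader} and the problem of Section~\ref{sec:variant} are strongly \np-hard.
\end{theorem}
\begin{proof}
Membership in \np{} is clear. Consider an instance of the strongly \np-complete problem {\sc 3-Partition}~\cite{gj79}: Given integers $a_1,\dots,a_{3k}\in(B/4,B/2)$ with sum $kB$, can they be partitioned into triples with sum $B$? Let $\Omega=2k^2+1$. We take a set $K$ of $3k$ items with weights $\Omega(2B+a_j)$, and items $u_1,\dots,u_k$, where $u_i$ has weight $\Omega B+k+i$. The capacities are $c_i=7i\Omega B+w_{u_i}$.

For a YES-instance, list the triples one after the other and then $u_k,\dots,u_1$. Scenario $i$ packs the first $i$ triples and $u_i$, so this order is perfect.

Conversely, consider a perfect order. The residues $k+1,\dots,2k$ sum to less than $\Omega$, and any two of them sum to more than $2k$. Computing modulo $\Omega$, we see that scenario $i$ packs $u_i$ and no other $u_j$. By Lemma~\ref{lem:chain}, the packed subsets of $K$ form a chain. Its successive differences partition $K$ into $k$ sets of weight $7\Omega B$. All weights in $K$ lie between $\frac94\Omega B$ and $\frac52\Omega B$, so each of these sets is a triple whose numbers $a_j$ sum to $B$.
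\end{proof}

\section{A lower bound for a fixed number of scenarios}\label{sec:seth}

SETH states that for every $\eps>0$ there is an $r$ such that $r$-SAT with $v$ variables cannot be solved in time $O(2^{(1-\eps)v})$. We use it only through the following result.

\begin{theorem}[Abboud, Bringmann, Hermelin and Shabtay~\cite{abhs22}]\label{th:abhs}
Assume SETH. For every $\eps>0$ there is a $\delta>0$ such that no algorithm decides in time $O(B^{1-\eps}2^{\delta p})$ whether $p$ given positive integers have a subset with a given sum $B$.
\end{theorem}

Our aim is to encode an SSP instance with target $B$ by $k$ capacities of size only about $B^{1/(2k)}$. We cut the numbers into about $2k$ digits. Most scenarios will check two digits each, and the remaining $o(k)$ scenarios will ensure that the digits of a number are selected together.

It is convenient to pass through an intermediate problem, which we call {\sc Array Sum}. It depends on two fixed positive integers $g,h$. A {\em cell} is a triple of a {\em round} $\nu\in[g]$, a {\em lane} $\lambda\in[g]$ and a {\em column} $d\in[2h]$. For each cell we are given a multiset $Y_{\nu\lambda d}$ of $m\ge 1$ nonnegative integers. Let $y_{\nu\lambda}$ be the sum of all numbers in round $\nu$ and lane $\lambda$. We are also given nonnegative integer targets $\alpha_d,\beta_{\nu\lambda},\gamma_\nu$ with
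\begin{equation}\label{eq:valid}
\beta_{\nu\lambda}\le y_{\nu\lambda},\qquad \sum_d\alpha_d=\sum_{\nu,\lambda}\beta_{\nu\lambda},\qquad \sum_{d\text{ odd}}\alpha_d=\sum_\nu\gamma_\nu .
\end{equation}
The question is whether one can choose a subset sum $z_{\nu\lambda d}$ of each $Y_{\nu\lambda d}$ such that, for all indices,
\begin{equation}\label{eq:array}
\col_d:=\sum_{\nu,\lambda}z_{\nu\lambda d}=\alpha_d,\quad
\row_{\nu\lambda}:=\sum_d z_{\nu\lambda d}=\beta_{\nu\lambda},\quad
\odd_\nu:=\sum_{\lambda}\sum_{d\text{ odd}}z_{\nu\lambda d}=\gamma_\nu .
\end{equation}
The {\em magnitude} $M=1+\sum_{\nu,\lambda}y_{\nu\lambda}$ exceeds all given numbers and targets. In the next two lemmas, the constants hidden in $O(\cdot)$ depend on $g$ and $h$ only.

\begin{lemma}\label{lem:ssp}
Consider an SSP instance with $p$ numbers and target $B$. For some
$$\bar M=O\big(p\,(4h)^{p/g^2}B^{1/(2h-1)}\big)$$
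one can generate at most $O(p^{2h}\bar M^{g+1})$ instances of {\sc Array Sum}, each in polynomial time and with $m=\lceil p/g^2\rceil$ and $M\le\bar M$, such that the SSP instance is a YES-instance if and only if one of them is.
\end{lemma}
\begin{proof}
We may assume that all numbers $a_u$ are at most $B$. After padding with zeros, we distribute them into $g^2$ groups of size $m$, indexed by the pairs $(\nu,\lambda)$.

The first step is the standard splitting into digits (see~\cite{bdw26} for the resulting equivalence of SSP and its vector version). Let $D=2h-1$ and $b=\lfloor B^{1/D}\rfloor+1$. Let $a_{ud}$ and $B_d$, $d\in[D]$, be the digits of $a_u$ and $B$ in base $b$, least significant first. A binary vector $x$ satisfies $\sum_u a_ux_u=B$ if and only if there are carries $\kappa_1,\dots,\kappa_{D-1}\in\{0,\dots,p\}$ such that, with $\kappa_0=\kappa_D=0$,
\begin{equation}\label{eq:digits}
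\sum_u a_{ud}x_u=B_d+b\kappa_d-\kappa_{d-1}\qquad\mbox{for all } d\in[D].
\end{equation}

Give the members $u$ of each group the {\em tags} $\tau_u=(2D+1)^0,\dots,(2D+1)^{m-1}$. Let $\Theta=g^2(2D+1)^m$, which exceeds the sum of all tags. Put
$$e_{ud}=\Theta a_{ud}+\tau_u\ \mbox{ for } d\in[D],\qquad e_{u,2h}=\sum_{d\in[D]}e_{ud}.$$
The multiset $Y_{\nu\lambda d}$ consists of the numbers $e_{ud}$ with $u$ in group $(\nu,\lambda)$, and $\beta_{\nu\lambda}$ is the sum of $e_{u,2h}$ over this group. We go through all choices of the carries, of an integer $\tau\in[0,\Theta)$, and of integers $\gamma_1,\dots,\gamma_g\in[0,M)$. For each choice we set
$$\alpha_d=\Theta(B_d+b\kappa_d-\kappa_{d-1})+\tau\ \mbox{ for } d\in[D],\qquad \alpha_{2h}=\sum_{\nu,\lambda}\beta_{\nu\lambda}-\sum_{d\in[D]}\alpha_d,$$
and keep the instance if its targets are nonnegative and satisfy \eqref{eq:valid}. Both $\Theta$ and $M$ are at most $\bar M=1+2g^2mD\Theta b$, which gives the stated bounds.

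Let $\xi_{ud}\in\{0,1\}$ indicate whether $e_{ud}$ is selected. Modulo $\Theta$, the equation $\row_{\nu\lambda}=\beta_{\nu\lambda}$ reads
$$\sum_u\tau_u\Big(D\xi_{u,2h}+\sum_{d\in[D]}\xi_{ud}\Big)\equiv\sum_u\tau_u D,$$
where $u$ ranges over the group. Each bracket lies in $[0,2D]$. So both sides are less than $\Theta$, and each bracket equals $D$ by uniqueness of the representation in base $2D+1$. This means that for some binary vector $x$ we have $\xi_{ud}=x_u$ for all $d\in[D]$ and $\xi_{u,2h}=1-x_u$. Conversely, every selection of this form satisfies the row equations.

For such a selection, the column equations for $d\in[D]$ are equivalent to \eqref{eq:digits} together with $\sum_u\tau_ux_u=\tau$. The equation for column $2h$ follows from these and the row equations. Since all possible values of $\tau$ and of the $\odd_\nu$ are tried, the lemma follows.
\end{proof}

The next lemma is the main step. It checks $2h$ columns and $g^2$ rows with only $h+3g$ scenarios.

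\begin{lemma}\label{lem:array}
From an instance of {\sc Array Sum} one can construct, in polynomial time, $n=O(m)$ items and $k=h+3g$ capacities of size at most $Mn^{O(1)}$, such that a perfect order exists if and only if \eqref{eq:array} has a solution.
\end{lemma}
\begin{proof}
The scenarios are named $H_e$ for $e\in[h]$, $V_\nu$ for $\nu\in[g]$, and $C_\lambda$, $C'_\lambda$ for $\lambda\in[g]$. There will be $n=4hg^2m+hg+g^2+k$ items.

\smallskip\noindent{\em Items.}
We first give every item a {\em size} and a {\em scale}. Define the numbers $W_{\nu d}$ by requiring that each term of
$$W_{1,1},\dots,W_{1,2h},\ W_{2,1},\dots,W_{2,2h},\ \dots,\ W_{g,1},\dots,W_{g,2h},\ M$$
is $n^2$ times the next one. The items are as follows.
\begin{itemize}
\item For each cell there is a class $K_{\nu\lambda d}$ of $2m$ {\em data items} of scale $W_{\nu d}$. It contains one item of size $W_{\nu d}+y$ for each $y\in Y_{\nu\lambda d}$, and $m$ items of size $W_{\nu d}$.
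\item For $e\in[h]$ and $\nu\in[g]$ there is a {\em gate} $G_{e\nu}$ of scale $W_{\nu,2e}$ and size
$$gm\sum_{\nu'\ge\nu}W_{\nu',2e}+\alpha_{2e}+M+1.$$
\item For $\lambda,\nu\in[g]$ there is a gate $G'_{\lambda\nu}$ of scale $W_{\nu,1}$ and size
$$\sum_{\nu'\ge\nu}\Big(m\sum_dW_{\nu' d}+y_{\nu'\lambda}-\beta_{\nu'\lambda}\Big)+M+1.$$
\item For each scenario there is a {\em private item} of size and scale $M$.
\end{itemize}
The items of $K_{\nu\lambda d}$ and the gates $G_{e\nu}$, $G'_{\lambda\nu}$ belong to round $\nu$.

Each gate and each private item forms a class of its own. Number all classes $0,\dots,J-1$, with the gates first, and let $\Omega=(2m+1)^J$. An item of size $s$ in class $j$ receives the weight $\Omega s+(2m+1)^j$. A class has at most $2m$ items, so the second terms of all weights sum to less than $\Omega$. Moreover, every size lies between the scale of the item and $n$ times this scale. We obtain the following properties.
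\begin{enumerate}
\item[(P1)] Every item is heavier than all items of smaller scale together. A gate is heavier than each data item of the same scale.
\item[(P2)] A set containing a private item is lighter than a gate if and only if its total size is smaller than the size of the gate.
\item[(P3)] The weight of a set modulo $\Omega$ determines how many items it contains from each class.
\end{enumerate}

\smallskip\noindent{\em Intended solutions and capacities.}
A {\em split} divides each data class into two halves $K^+_{\nu\lambda d}$ and $K^-_{\nu\lambda d}$ of $m$ items. Write the total size of $K^+_{\nu\lambda d}$ as $mW_{\nu d}+z_{\nu\lambda d}$. The possible values of $z_{\nu\lambda d}$ are exactly the subset sums of $Y_{\nu\lambda d}$. Let a star denote the union over an index. Given a split, we form the following {\em blocks}, in which each set is ordered arbitrarily:
\begin{align*}
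\mathcal B_e&=\big(K^+_{1,*,2e-1},\dots,K^+_{g,*,2e-1},\ \ G_{e1},K^+_{1,*,2e},\ \ G_{e2},K^+_{2,*,2e},\ \dots,\ G_{eg},K^+_{g,*,2e}\big),\\
\mathcal B'_\lambda&=\big(G'_{\lambda1},K^-_{1,\lambda,*},\ \ G'_{\lambda2},K^-_{2,\lambda,*},\ \dots,\ G'_{\lambda g},K^-_{g,\lambda,*}\big).
\end{align*}
The {\em intended order} is $\mathcal B_1,\dots,\mathcal B_h,\mathcal B'_1,\dots,\mathcal B'_g$, followed by the private items by decreasing weight. The {\em intended set} $I_i$ of a scenario $i$ consists of its private item and the items in the following table.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|p{7.4cm}|l}
$i$ & further items of $I_i$ & $\varphi_i(z)$\\ \hline
$H_e$ & all blocks before $\mathcal B_e$, and the data items of $\mathcal B_e$ & $\sum_{d\le 2e}\col_d$\\
$V_\nu$ & the items of rounds $\nu'\ge\nu$ in $\mathcal B_1,\dots,\mathcal B_h$, except the sets $K^+_{\nu,*,2e}$, $e\in[h]$ & $\odd_\nu+\sum_{\nu'>\nu}\sum_\lambda\row_{\nu'\lambda}$\\
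$C_\lambda$ & all blocks before $\mathcal B'_\lambda$, and the data items of $\mathcal B'_\lambda$ & $\sum_{\lambda'>\lambda}\sum_\nu\row_{\nu\lambda'}$\\
$C'_\lambda$ & all blocks before $\mathcal B'_\lambda$, and the gates of $\mathcal B'_\lambda$ & $\sum_{\lambda'\ge\lambda}\sum_\nu\row_{\nu\lambda'}$
\end{tabular}
\end{center}

From each data class, $I_i$ contains nothing, the half $K^+$, or the whole class, and which of these cases occurs does not depend on the split. Therefore $w(I_i)=\omega_i+\Omega\varphi_i(z)$, with $\varphi_i$ as in the table and a positive integer $\omega_i$ independent of the split. We define $c_i$ by the same expression, with $\col$, $\row$, $\odd$ replaced by their targets $\alpha$, $\beta$, $\gamma$. Since $J$ and the number of scales depend only on $g$ and $h$, we have $c_i\le Mn^{O(1)}$.

\smallskip\noindent{\em A solution yields a perfect order.}
Take a split satisfying \eqref{eq:array}, so that $w(I_i)=c_i$ for all $i$, and consider the intended order. It suffices to show that every item outside $I_i$ is heavier than all later items of $I_i$ together. Then, by induction along the order, the residual capacity always equals the weight of the remaining items of $I_i$, and scenario $i$ packs exactly $I_i$.

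If the only later item of $I_i$ is its private item, the condition follows from (P1) or from the order of the private items, whose weights are distinct. If there is no later item, it is trivial. The remaining cases are these.
\begin{itemize}
\item Scenario $H_e$ and a gate $G_{e\nu}$. The later items of $I_i$ are the sets $K^+_{\nu',*,2e}$ with $\nu'\ge\nu$ and the private item. Their size is at most $gm\sum_{\nu'\ge\nu}W_{\nu',2e}+\alpha_{2e}+M$, so (P2) applies.
\item Scenario $V_\nu$ and an item of a round $\nu'<\nu$. All items of $I_i$ have smaller scale, so (P1) applies.
\item Scenario $V_\nu$ and an item of $K^+_{\nu,*,2e}$. A later item of $I_i$ is private, or belongs to a round $\nu'>\nu$, or has scale $W_{\nu d}$ with $d>2e$. Again (P1) applies.
\item Scenario $C_\lambda$ and a gate $G'_{\lambda\nu}$. The later items of $I_i$ are the sets $K^-_{\nu',\lambda,*}$ with $\nu'\ge\nu$ and the private item. By the row equations their size is one less than that of the gate, so (P2) applies.
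\item Scenario $C'_\lambda$ and an item of $K^-_{\nu,\lambda,*}$. The later items of $I_i$ are gates of rounds $\nu'>\nu$ and the private item, so (P1) applies.
\end{itemize}

\smallskip\noindent{\em A perfect order yields a solution.}
Consider any perfect order. By (P3), every scenario packs the intended number of items from every class. In particular, it packs exactly its intended gates, and its private item is a sentinel. The weights within a data class differ by less than $\Omega M$, so Lemma~\ref{lem:chain} applies to each data class. Hence all scenarios which pack $m$ items of such a class, among them $H_h$, pack the same $m$ items. Taking these as $K^+$ defines a split for which every scenario $i$ packs exactly $I_i$. The equations $w(I_i)=c_i$ for the scenarios $H_e$ and $V_\nu$ give
\begin{align}
\col_{2e-1}+\col_{2e}&=\alpha_{2e-1}+\alpha_{2e} &&\mbox{for all } e,\label{eq:H}\\
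\odd_\nu+\sum_{\nu'>\nu}\sum_\lambda\row_{\nu'\lambda}&=\gamma_\nu+\sum_{\nu'>\nu}\sum_\lambda\beta_{\nu'\lambda} &&\mbox{for all } \nu.\label{eq:V}
\end{align}

The perfect order need not be the intended one, but \eqref{eq:order} and (P1) determine enough of it. Fix $e$. Scenario $V_\nu$ packs $G_{e\nu}$ and discards the items of $K^+_{\nu,*,2e}$ and the private item of $H_e$, so these items follow $G_{e\nu}$. Scenario $H_e$ packs the items of $K^+_{1,*,2e}$ and discards the lighter gates $G_{e\nu}$, $\nu\ge2$. So these gates follow $K^+_{1,*,2e}$, and hence follow $G_{e1}$. Altogether, $H_e$ packs all of $K^+_{*,*,2e}$ and its private item after it has discarded $G_{e1}$. These items together are therefore lighter than $G_{e1}$, and (P2) gives
\begin{equation}\label{eq:gateH}
\col_{2e}\le\alpha_{2e}\qquad\mbox{for all } e.
\end{equation}
Similarly, $C'_\lambda$ packs $G'_{\lambda\nu}$ and discards the sets $K^-_{\nu',\lambda,*}$ with $\nu'\ge\nu$ and the private item of $C_\lambda$. So $C_\lambda$ packs all these items after it has discarded $G'_{\lambda\nu}$. The size of $K^-_{\nu',\lambda,*}$ is $m\sum_dW_{\nu'd}+y_{\nu'\lambda}-\row_{\nu'\lambda}$, and (P2) gives
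\begin{equation}\label{eq:gateC}
\sum_{\nu'\ge\nu}\row_{\nu'\lambda}\ge\sum_{\nu'\ge\nu}\beta_{\nu'\lambda}\qquad\mbox{for all } \nu,\lambda.
\end{equation}

It remains to see that these inequalities are tight. From \eqref{eq:V} and \eqref{eq:gateC} we get $\odd_\nu\le\gamma_\nu$ for all $\nu$. From \eqref{eq:H} and \eqref{eq:gateH} we get $\col_d\ge\alpha_d$ for all odd $d$. With \eqref{eq:valid},
$$\sum_\nu\gamma_\nu\ \ge\ \sum_\nu\odd_\nu\ =\ \sum_{d\text{ odd}}\col_d\ \ge\ \sum_{d\text{ odd}}\alpha_d\ =\ \sum_\nu\gamma_\nu .$$
So $\odd_\nu=\gamma_\nu$ for all $\nu$, and $\col_d=\alpha_d$ for all odd $d$. By \eqref{eq:H}, the latter also holds for even $d$.

Now sum \eqref{eq:gateC} over $\lambda$. The result is an equality: for $\nu\ge2$ by \eqref{eq:V} applied to $\nu-1$, and for $\nu=1$ by the column equations and \eqref{eq:valid}. Hence every inequality \eqref{eq:gateC} is tight. Taking differences gives $\row_{\nu\lambda}=\beta_{\nu\lambda}$, so \eqref{eq:array} holds.
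\end{proof}

It remains to choose $g$. It must be small compared with $k$, so that almost all scenarios check digits. It must also be large enough for the tags to be short compared with the digits.

\begin{theorem}\label{th:seth}
Assume SETH. For every $\eps>0$ there is a $k_0$ such that, for every fixed $k\ge k_0$, no algorithm decides in time $2^{o(n)}c^{(2-\eps)k}$ whether a perfect order for $k$ scenarios exists. Hence neither Problem \eqref{eq:leader}, even with $F=\emptyset$ and equal probabilities, nor the problem of Section~\ref{sec:variant} can be solved in this time.
\end{theorem}
\begin{proof}
We may assume $\eps<1$. Let $\delta$ be the constant of Theorem~\ref{th:abhs} for $\eps/4$. For large $k$ put
$$g=\lceil k^{2/3}\rceil,\qquad h=k-3g,\qquad \eta=\frac1{2h-1}+\frac{2\log_2(4h)}{\delta g^2}.$$
Since $\delta$ does not depend on $k$, we have $k\eta\to\frac12$ and $g/k\to0$ as $k\to\infty$. Thus
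$$\rho:=\eta\,\big((2-\eps)k+g+1\big)\ \longrightarrow\ 1-\eps/2 .$$
Choose $k_0$ such that $h\ge1$ and $\rho<1-\eps/4$ for all $k\ge k_0$. Fix such a $k$ and suppose that an algorithm as in the statement exists.

Consider an SSP instance with $p$ numbers and target $B$. If $p\ge(2/\delta)\log_2B$, Bellman's recursion solves it in time $O(pB)=O(2^{\delta p})$. Otherwise we apply Lemma~\ref{lem:ssp}, where now $\bar M=O(pB^\eta)$, and then Lemma~\ref{lem:array}. This produces $O(p^{2h}\bar M^{g+1})$ instances with $k$ scenarios, $n=O(p)$ items and $c\le\bar Mn^{O(1)}$. Constructing and solving all of them takes time
$$2^{o(p)}B^{\rho}(\log B)^{O(1)}=O\big(B^{1-\eps/4}2^{\delta p}\big),$$
contradicting Theorem~\ref{th:abhs}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We considered the Objective-control Stackelberg Subset Sum game against a {\sc Greedy} follower whose capacity takes one of $k$ values. The Leader's problem is solvable in pseudopolynomial time for every fixed $k$ and strongly \np-hard for unbounded $k$. Under SETH, the best possible exponent of $c$ is $(2-o(1))k$. The same statements hold for universal knapsack policies of maximum expected profit.

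Our lower bound is asymptotic in $k$, and we do not determine the best exponent for a particular value such as $k=2$. We have also not treated the Constraint-control model of~\cite{pnp18}. There the leader's choice changes both the order of the items and the capacity they consume, so the reduction to lists does not apply. It is open whether that model admits a pseudopolynomial algorithm for every fixed number of scenarios.

\end{document}
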